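# Private Post-GAN Sampling: How Many Private Records Can Non-Private Generators Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

Private GANs pay for privacy with training noise, which hinders convergence. We ask how much private synthetic data can be obtained if $k$ generators are trained without privacy on disjoint shards, and all protection is added afterwards. Methods based on agreement and composition use at least about $\sqrt T$ generators for $T$ records when the level of disagreement is fixed. We show that the right number is determined by the spectrum of the ensemble.

Let $\tau_r$ be the mean squared distance of the generators' root densities from the best $r$-dimensional subspace, and let $R_T=\min_r(r+\sqrt{T\tau_r})$. We give a rejection sampler that is $(\varepsilon,\delta)$-differentially private for every ensemble. If the generators have constant average overlap, then $\tilde O(R_T/\varepsilon)$ of them suffice to draw $T$ independent records from a distribution within any fixed Hellinger distance of their barycenter. The sampler does not know the subspace, and the bound does not involve the dimension of the data. Conversely, for every prescribed decay of $\tau_r$, every private mechanism needs $\Omega(R_T/\varepsilon)$ generators in the worst case, provided that $\delta\le 1/(100k)$ and $R_T$ exceeds a constant.

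The sampler runs in polynomial time given likelihoods. For latent-variable generators it can use encoders instead, whose errors affect accuracy but never privacy.

## 1 Introduction

Differentially private synthetic data let analysts work on sensitive records with their usual tools. The standard way to obtain such data from a generative adversarial network (GAN) (Goodfellow et al., 2014) is to perturb its training. Neunhoeffer, Wu and Dwork (2021) observed that some of the resulting damage can be repaired afterwards. Their *Private post-GAN boosting* (PGB) pools samples from many generators and uses discriminators to reweight and reject them. Yet the generators must already be private, and in their experiments training consumes 80–90% of the privacy budget.

It is natural to ask whether the post-training step can supply all of the privacy. One could split the data into $k$ shards, train a generator on each by any method, keep the generators secret, and release a filtered pool of their samples. Since each generator needs its own data, the cost is the number of generators required for $T$ synthetic records. The usual analysis charges for each record on which the generators disagree, and composition then makes $k$ grow like $\sqrt T$.

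In this paper, we determine this cost up to logarithmic factors, in the worst case over ensembles with a given spectral decay and at constant accuracy and overlap. The main point is that privacy does not require the generators to agree. It is enough that each one is close to a linear combination of the others. If all but $\tau_r$ of the variation among the root densities lies in $r$ directions, those directions cost about $r$ generators in total. Only the remainder accumulates over records. The optimal number of generators is

$$
k=\tilde\Theta\!\left(\frac1\varepsilon\,\min_{r\ge1}\Big(r+\sqrt{T\tau_r}\Big)\right),
$$

where $\tilde\Theta$ hides powers of $\log(kT/\delta)$. The lower bound assumes $\delta\le1/(100k)$ and that the minimum exceeds a constant. For example, the decay $\tau_r=r^{-a}$ costs $\tilde\Theta(T^{1/(2+a)}/\varepsilon)$ generators, and exponential decay costs a number polylogarithmic in $T$.

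Our method, *Private post-GAN sampling* (PGS), combines the generators with secret random coefficients and samples from the result. The randomness of the coefficients hides the part of a generator that the others can reproduce. The randomness of sampling hides the rest. The difficulty is that the important directions are themselves private and lie in a space of unbounded dimension, so PGS never releases them. It computes weights that limit each generator's leverage, and we prove that these weights are stable on every input.

We also provide an extension to generators without tractable likelihoods. It uses encoders, which can be assembled from trained discriminators, and its privacy guarantee holds however badly they were trained.

Our results are theoretical. Accuracy requires generators that overlap in Hellinger distance, which excludes mutually singular ones. We have not measured the spectra of trained GANs, and we have not optimized the constants or logarithmic factors, which are large.

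**Related work.** Training on disjoint shards goes back to sample-and-aggregate (Nissim et al., 2007), and underlies PATE (Papernot et al., 2017) and private prediction (Dwork and Feldman, 2018). Bassily et al. (2018) pay only for queries on which the models disagree. For generative models, Cohen et al. (2023) create agreement by coordinated sampling, and Amin et al. (2024) use the randomness of sampling as the source of privacy. Vyas et al. (2023) apply rejection sampling to sharded models for copyright protection. These analyses do not exploit linear dependence among the models.

The closest result is that of Afzali et al. (2026). They release $T$ records from $O(\log(1/\delta)/\varepsilon)$ non-private generators, provided that the generators have total variation error $O(1/T)$. Their output is then close to a real sample in joint distribution. When that accuracy is unavailable, their agnostic reduction multiplies the sample size by a factor linear in the number of synthetic records. We allow constant error and constant disagreement, and accordingly ask for independent samples from a nearby distribution. Private sampling from specific known families was studied by Raskhodnikova et al. (2021) and Cheu and Nayak (2025). Zare Moayedi et al. (2026) obtain a square-root dependence on the number of samples for Gaussians.

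Our proofs draw on several earlier ideas. Noise shaped like the empirical covariance, together with the removal of high-leverage points, comes from private mean estimation (Brown et al., 2021; 2023; Kuditipudi et al., 2023). Those estimators need at least as many inputs as dimensions. Private subspace estimation (Singhal and Steinke, 2021; Tsfadia, 2024) avoids this under eigenvalue gaps that depend on the ambient dimension, whereas we assume no gap. Our weight iteration is modeled on the contraction for Lewis weights (Cohen and Peng, 2015). The lower bound uses fingerprinting (Tardos, 2003; Bun et al., 2014) with the padding technique of Peter et al. (2024). The encoder extension uses the pseudo-marginal construction of Andrieu and Roberts (2009).

## 2 Preliminaries

Let $\mathcal X$ be the data domain. Densities are taken with respect to a $\sigma$-finite measure on $\mathcal X$, and the norm of a function is its $L^2$ norm. The Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|$ is an upper bound on total variation distance. Logarithms are natural, $\varepsilon\in(0,1]$, and $\delta\in(0,1)$.

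Write $P\approx_{\varepsilon,\delta}Q$ if $P(S)\le e^\varepsilon Q(S)+\delta$ and $Q(S)\le e^\varepsilon P(S)+\delta$ for all events $S$.

**Definition 1 (Differential Privacy (DP); Dwork et al., 2006).** An algorithm is $(\varepsilon,\delta)$-DP if its output distributions satisfy $P\approx_{\varepsilon,\delta}Q$ on any two input tuples that differ in one entry.

The relation $\approx$ is preserved by post-processing. It is also preserved by mixing: if $P_\omega\approx_{\varepsilon,\delta(\omega)}Q_\omega$ for every $\omega$, then $\mathbb E P_\omega\approx_{\varepsilon,\mathbb E\delta(\omega)}\mathbb E Q_\omega$.

**Lemma 1 (Subsampling; Balle et al., 2018).** Running a $(1,\delta)$-DP algorithm on $k'$ of $k$ entries, drawn uniformly without replacement, is $\big(\log(1+(e-1)k'/k),\ \delta k'/k\big)$-DP.

### 2.1 Ensembles of Non-Private Generators

An *ensemble* is a tuple of densities $g_1,\dots,g_k$. We require DP with respect to replacing one generator by an arbitrary density. If $g_j$ is trained only on the $j$th of $k$ disjoint shards, this implies DP for the records, whatever the training procedure. For instance, $g_j$ may be a mixture of the checkpoints of a GAN trained on shard $j$.

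Put $v_j=\sqrt{g_j}$ and $\bar v=\frac1k\sum_jv_j$. The *overlap* of the ensemble is $\|\bar v\|^2$, which is the average entry of the Gram matrix $K_{ij}=\langle v_i,v_j\rangle$. Our target is the *pooled density*

$$
\hat g=\bar v^{\,2}/\|\bar v\|^2 ,
$$

the Hellinger barycenter of the ensemble. We will often use the elementary inequality

$$
\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|}. \tag{1}
$$

The pooled density is accurate whenever the generators are. Suppose that $\frac1k\sum_jh^2(g_j,p)\le\eta$ for some density $p$. Then

$$
1-\|\bar v\|^2=\frac1k\sum_j\|v_j-\bar v\|^2\le\eta,\qquad h(\hat g,p)\le2\|\bar v-\sqrt p\|\le2\sqrt\eta . \tag{2}
$$

**Definition 2.** For integers $r\ge1$, the *widths* and the *release rank* of an ensemble are

$$
\tau_r=\min_{\dim V\le r}\ \frac1k\sum_{j=1}^k\operatorname{dist}(v_j,V)^2,\qquad R_T=\min_{r\ge1}\Big(r+\sqrt{T\tau_r}\Big),
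$$

where $V$ ranges over linear subspaces of $L^2$. Equivalently, $\tau_r$ is the sum of all but the $r$ largest eigenvalues of $K/k$.

We first assume that we can sample from each $g_j$ and evaluate the optimal discriminator among the generators, $D_j(x)=g_j(x)/\sum_ig_i(x)$. Explicit likelihoods suffice for this. Running times count such calls, exact operations on real numbers, and draws from standard distributions.

## 3 Private Post-GAN Sampling

The algorithm receives the number $T$ of records to release and a parameter $\gamma\in(0,1]$. For accuracy, $\gamma$ should be a lower bound on the overlap. Privacy does not depend on this. Set

$$
\begin{gathered}
L=\Big\lceil\log\frac{10^4kT}{\gamma\delta}\Big\rceil,\qquad M=128L^2,\qquad m=\Big\lfloor\frac{\varepsilon k}{2M}\Big\rfloor,\qquad k'=mM,\qquad \kappa=\frac1{32L},\\
\theta=\frac{10^{-4}}{L^{3}},\qquad T'=\frac{512LT}{\gamma},\qquad \lambda=\frac{k'^2}{11T'},\qquad \zeta=\frac{\min\{1,\lambda\}}m .
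\end{gathered}
$$

If $m=0$, the algorithm returns $\bot$. Otherwise it works with $M$ groups of $m$ generators.

### 3.1 Post-GAN Weights

Consider vectors $u_1,\dots,u_m$ with Gram matrix $\tilde K$. In the algorithm they represent the root densities of one group. For weights $w\ge0$, define

$$
A_w=\lambda I+\sum_jw_ju_ju_j^\top,\qquad t_j(w)=\langle u_j,A_w^{-1}u_j\rangle=\big[\tilde K(\lambda I+\operatorname{diag}(w)\tilde K)^{-1}\big]_{jj}.
$$

The leverage $t_j(w)$ is small when $u_j$ is a combination of the weighted vectors with small coefficients and a small residual. We reduce the weight of each vector whose leverage exceeds $\theta$ by iterating the map

$$
\Phi(w)_j=\min\Big\{1,\ \big(\theta/t_j(w)\big)^{1-1/L}\Big\}. \tag{3}
$$

Lowering one weight raises the leverage of the other vectors, so removing one generator could set off a cascade. The exponent $1-1/L$ damps it. We will show that removing one vector changes the fixed point by $O(L)$ in $\ell_1$, regardless of how many vectors have high leverage.

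### 3.2 Releasing Samples via Rejection

A point that only one generator can produce must almost never be released. We therefore combine the groups by a softly trimmed mean. For $y\in\mathbb R^M$, let $|y|_{(1)}\ge\dots\ge|y|_{(M)}$ be its sorted absolute values, and put

$$
F(y)=\sum_{i=1}^M\mu_i|y|_{(i)},\qquad \mu_i=\frac1M\min\big\{1,e^{\kappa(i-M/2)}\big\}.
$$

---

**Algorithm 1: Private Post-GAN Sampling**

**Require:** generators $g_1,\dots,g_k$ and parameters $T,\gamma,\varepsilon,\delta$.

1. Draw $k'$ generators uniformly without replacement, and split them in order into groups $G_1,\dots,G_M$ of size $m$. Sums over $j$ below involve only these generators.
2. **Weights.** For each group:
   - Estimate each off-diagonal entry $K_{ij}=K_{ji}$ by averaging $2\sqrt{g_ig_j}/(g_i+g_j)$ over $\lceil2Lm^2/\zeta^2\rceil$ fresh samples from $(g_i+g_j)/2$.
   - Let $\tilde K$ have these entries, with $1+\zeta$ on the diagonal. Return $\bot$ if $\tilde K$ is not positive semidefinite.
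   - Starting from $w=(1,\dots,1)$, apply $\Phi$ a total of $4L^2$ times.
   - Set $c_j=w_j+\sqrt{w_j}\,\xi_j$, with independent $\xi_j\sim N(0,1)$.
3. Define $Y_i=\frac1m\sum_{j\in G_i}c_jv_j$, $\ Y=(Y_1,\dots,Y_M)$, $\ \Gamma=\frac1{k'}\sum_jc_j^2$ and $\bar g=\frac1{k'}\sum_jg_j$.
4. **Rejection sampling.** Draw $\mathrm{Poisson}(T'\Gamma)$ samples from $\bar g$. Accept each sample $x$ independently with probability $F(Y(x))^2/(\Gamma\bar g(x))$.
5. Return the first $T$ accepted samples, or $\bot$ if there are fewer.

---

The acceptance probability is at most one, because $F(Y)\le\frac1{k'}\sum_j|c_j|v_j\le\sqrt{\Gamma\bar g}$. Steps 2 and 4 use only ratios of densities, so the discriminator suffices. Since $\mathbb E\Gamma\le2$, the expected running time is polynomial in $k$, $T/\gamma$ and $\log(1/\delta)$.

**Theorem 1 (Privacy Guarantee).** Algorithm 1 is $(\varepsilon,\delta)$-DP. No assumption on the generators is needed.

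**Theorem 2 (Accuracy).** There is an absolute constant $C$ such that the following holds for every $\alpha\in(0,1]$. Suppose that the ensemble has overlap at least $\gamma$ and that

$$
k\ \ge\ \frac{C\,L^5\,R_T}{\alpha\gamma\varepsilon}.
$$

Then there are a random density $q$ and an event $\mathcal E$ of probability at least $1-\delta$ such that, given $\mathcal E$ and $q$, the output consists of $T$ independent samples from $q$. Moreover,

$$
h^2(q,\hat g)\le\alpha\ \text{ on }\mathcal E,\qquad \mathbb E\big[h^2(q,\hat g)\mathbf 1_{\mathcal E}\big]\le\alpha\big(1-\|\bar v\|^2\big).
$$

Suppose, for instance, that the generators have mean squared Hellinger error $\eta\le1/2$ with respect to the data distribution $p$. Taking $\alpha=1$ and $\gamma=1/2$ and using (2) gives $\mathbb E[h^2(q,p)\mathbf 1_{\mathcal E}]\le10\eta$. Thus $\tilde O(R_T/\varepsilon)$ generators preserve their own non-private error up to a constant factor, however small that error is.

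The full proofs are in the appendix, and we outline them here. Removing one generator changes its group's function by a random vector that is short in the norm defined by $A_w^{-1}$. Such a vector splits into a small shift of the Gaussian coefficients and a residual that is small in $L^2$. The coefficients hide the shift. The accepted samples form a Poisson process, which hides the residual because $F$ also limits pointwise changes. For accuracy, the weighted leverages sum to an effective dimension that is controlled by $R_T$. Hence few weights are reduced, and each $Y_i$ is close to a multiple of $\bar v$.

**Extension with Untrusted Encoders.** Suppose that generator $j$ is given by a joint density $P_j(x,z)$ with latent variable $z$, which we can sample and evaluate. A GAN with Gaussian output noise has this form, although its marginal $g_j$ may be intractable.

An *encoder* is a conditional density $Q_j(z\mid x)>0$ that we can sample and evaluate, and that depends only on shard $j$. With $z_1,\dots,z_N$ drawn from $Q_j(\cdot\mid x)$, we replace $g_j(x)$ in Algorithm 1 by

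$$
W_j=\frac1N\sum_{l=1}^N\frac{P_j(x,z_l)}{Q_j(z_l\mid x)}.
$$

There is one exception: when $x$ was produced by generator $j$, we take $z_1$ to be the latent variable that produced it. Each $W_j$ is drawn once per sample.

Define the encoder error $\mathrm{err}_j=\int\mathbb E\big(\sqrt{W_j}-\sqrt{g_j(x)}\big)^2dx$, where all $z_l$ are drawn from the encoder. Since $W_j$ is unbiased, $\mathrm{err}_j\le\chi^2(P_j\,\|\,g_jQ_j)/N$.

**Theorem 3 (Untrusted Encoders).** For arbitrary encoders, the modified algorithm is $(\varepsilon,\delta)$-DP with respect to replacing one generator together with its encoder. Suppose further that the overlap is at least $\gamma$, that $\frac1k\sum_j\mathrm{err}_j\le\min\{1/T,\alpha\gamma/4\}$, and that the algorithm is run with parameter $\gamma/4$. If $k\ge8CL^5R_T/(\alpha\gamma\varepsilon)$, then with probability at least $1-\delta$ it returns $T$ conditionally independent samples from a density $q$ with $h^2(q,\hat g)\le4\alpha$.

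Encoders can be built from discriminators. For a generator $G$ with countable range and uniform $z\in\{0,1\}^\ell$, take $P(x,z)=2^{-\ell}\mathbf 1[G(z)=x]$. Let $Q$ be the product of $\ell$ binary discriminators with values in $(0,1)$, each predicting one bit of $z$ from $x$ and the earlier bits. For $N=1$, the encoder error is $h^2(P,gQ)\le\mathrm{KL}(P\,\|\,gQ)$, which is their total excess log loss.

## 4 Optimality and Examples

### 4.1 A Matching Lower Bound

A *profile* is a non-increasing sequence $\bar\tau_1,\bar\tau_2,\dots$ in $[0,1]$. Let $\mathcal C_k(\bar\tau)$ be the set of ensembles of $k$ generators that have overlap at least $1/2$ and satisfy $\tau_r\le\bar\tau_r$ for all $r$. Put $\bar R_T=\min_r(r+\sqrt{T\bar\tau_r})$.

For the lower bound we use a weak notion of accuracy that does not require independent outputs. A mechanism is *faithful* on an ensemble if its output can be coupled with $T$ independent samples from $\hat g$ so that at most $T/20$ positions differ in expectation. The output $\bot$ counts as differing everywhere.

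**Theorem 4 (Optimality).** Fix any profile and any $T\ge1$. Let $\mathcal X$ be finite with $|\mathcal X|\ge3T$, and let $\delta\le1/(100k)$.

1. If $\varepsilon k\ge2000\,CL^5\bar R_T$, then Algorithm 1 with $\gamma=1/2$ is $(\varepsilon,\delta)$-DP and faithful on all of $\mathcal C_k(\bar\tau)$.
2. If some $(\varepsilon,\delta)$-DP mechanism is faithful on all of $\mathcal C_k(\bar\tau)$, then $\varepsilon k\ge\bar R_T/2000-1/2$. This holds even if the mechanism knows the profile, sees the densities in full, and has unlimited running time.

### 4.2 Examples

**Accurate generators.** If the mean squared Hellinger error is $\eta$, then $\tau_1\le\eta$ and $R_T\le1+\sqrt{T\eta}$. Without further structure, this gives about $(\varepsilon k)^2/\eta$ records. The constant profile in Theorem 4 shows that a bound on $\tau_1$ alone cannot give more.

**Mode collapse.** Let $p_1,\dots,p_r$ be unknown densities with disjoint supports. Suppose that $g_j=\sum_la_{jl}p_{jl}$, where the mixture weights are arbitrary and $h^2(p_{jl},p_l)\le\tau$. By joint convexity of $h^2$, the function $v_j$ is within $\sqrt\tau$ of $\sum_l\sqrt{a_{jl}}\sqrt{p_l}$. Hence $R_T\le r+\sqrt{T\tau}$, however much the mode weights disagree.

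Suppose in particular that $\tau=0$, that each generator is uniform over a $\gamma$ fraction of the modes, and that all modes are kept equally often. Then the overlap is $\gamma$, and $\hat g$ is exactly the uniform mixture of all $r$ modes. PGS recovers this mixture although every generator is at total variation distance $1-\gamma$ from it.

**Decaying spectra.** If $\bar\tau_r=r^{-a}$ for a fixed $a>0$, then $\bar R_T=\Theta(T^{1/(2+a)})$. If $\bar\tau_r=e^{-ar}$, then $\bar R_T=O(1+\log T)$. In both cases the algorithm needs no description of the functions that span the leading directions.

## A Proofs

Assume that $m\ge1$. The choice of parameters gives $L\ge10$ and $\lambda\ge2m^2L^3\gamma/T$. Hence

$$
\lambda\theta\ge2\cdot10^{-4}\,\frac{m^2\gamma}{T},\qquad\text{and so}\qquad \frac2{\lambda\theta}\le e^L\quad\text{and}\quad\lambda\theta\ge\frac{\gamma(\theta m)^2}{T}. \tag{4}
$$

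We use Gaussian concentration in the following form. If $Z$ is a centered Gaussian vector and $s>0$, then

$$
\Pr\Big[\|Z\|>\big(1+\sqrt{2s}\big)\sqrt{\mathbb E\|Z\|^2}\Big]\le e^{-s}. \tag{5}
$$

### A.1 Stability of the Weights

**Lemma 2.** Let $u_1,\dots,u_m$ be nonzero vectors with $\|u_j\|^2\le2$.

(a) The map $\Phi$ has a unique fixed point $w$ in $[e^{-L},1]^m$. After $4L^2$ iterations from $(1,\dots,1)$, the logarithm of each coordinate is within $Le^{-4L}$ of its limit.

(b) Let $w^\circ$ be the fixed point for $u_1,\dots,u_{m-1}$ with the same parameters, extended by $w^\circ_m=0$. Then $\Delta=w-w^\circ$ is nonnegative, and

$$
\sum_j\Delta_j\,t_j(w^\circ)\le6\theta L,\qquad\sum_j\Delta_j\le7L.
$$

(c) For every index set $J$ and every subspace $V$ of dimension at most $r$,

$$
\#\{j\in J:w_j<1\}\le\frac1\theta\Big(r+\frac1\lambda\sum_{j\in J}\operatorname{dist}(u_j,V)^2\Big).
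$$

*Proof.* We work in a finite-dimensional space containing the vectors and $V$. Write $a=1-1/L$.

(a) Since $t_j\le2/\lambda\le\theta e^L$ by (4), the map $\Phi$ sends $[e^{-L},1]^m$ into itself. Suppose that $w\le e^sw'$ with $s\ge0$. Then $A_w\preceq e^sA_{w'}$, so $t_j(w)\ge e^{-s}t_j(w')$ and $\Phi(w)\le e^{as}\Phi(w')$.

Thus $\Phi$ is monotone, and it contracts the metric $\max_j|\log(w_j/w'_j)|$ by a factor $a$. The domain has diameter $L$ in this metric, and $a^{4L^2}\le e^{-4L}$. This proves (a).

At the fixed point, $w_jt_j=t_j$ if $t_j\le\theta$, and $w_jt_j=\theta(t_j/\theta)^{1/L}$ otherwise. Therefore

$$
w_jt_j\le e\theta\ \text{ for all }j,\qquad w_jt_j\ge\theta\ \text{ if }w_j<1. \tag{6}
$$

(b) Run both iterations from their starting points. By monotonicity, the iterates with $w_m=0$ stay below the others, so $w^\circ\le w$. Write $A,A^\circ,t,t^\circ$ for the matrices and leverages at the two fixed points. Then $A^\circ\preceq A$ and $t^\circ\ge t$. Put

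$$
S=\sum_j\Delta_jt_j=\operatorname{tr}\big((A-A^\circ)A^{-1}\big).
$$

For $j<m$ we have $w_jt_j^a=\min\{t_j,\theta\}^a\le\min\{t^\circ_j,\theta\}^a=w_j^\circ(t_j^\circ)^a$. By concavity of $x\mapsto x^a$,

$$
w_j\le w^\circ_j\Big(1+a\,\frac{t^\circ_j-t_j}{t_j}\Big),\qquad\text{that is,}\qquad\Delta_jt_j\le a\,w^\circ_j(t^\circ_j-t_j).
$$

Since $(A^\circ)^{-1}-A^{-1}\succeq0$,

$$
\sum_{j<m}w^\circ_j(t^\circ_j-t_j)=\operatorname{tr}\Big((A^\circ-\lambda I)\big((A^\circ)^{-1}-A^{-1}\big)\Big)\le\operatorname{tr}\big(I-A^\circ A^{-1}\big)=S .
$$

By (6), $\Delta_mt_m\le e\theta$. Hence $S\le e\theta+aS$, which gives $S\le e\theta L\le1/2$.

The positive semidefinite matrix $A^{-1/2}(A-A^\circ)A^{-1/2}$ has trace $S$. It follows that $A^\circ\succeq A/2$ and $t^\circ\le2t$. So $\sum_j\Delta_jt_j^\circ\le2e\theta L\le6\theta L$.

Finally, if $j<m$ and $\Delta_j>0$, then $w_j^\circ<1$ and hence $t^\circ_j>\theta$. Thus $\sum_j\Delta_j\le1+6L\le7L$.

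(c) Let $B=\sum_{j\in J}w_ju_ju_j^\top$ have eigenvalues $b_1\ge b_2\ge\cdots$. Since $A\succeq\lambda I+B$,

$$
\sum_{j\in J}w_jt_j\le\sum_i\frac{b_i}{b_i+\lambda}\le r+\frac1\lambda\sum_{i>r}b_i\le r+\frac1\lambda\sum_{j\in J}\operatorname{dist}(u_j,V)^2 .
$$

The last step uses the variational characterization of $\sum_{i>r}b_i$, together with $w_j\le1$. Now apply (6). ∎

### A.2 The Trimmed Mean and the Poisson Process

**Lemma 3.** For $y,y'\in\mathbb R^M$ and $s\ge0$,

$$
F(sy)=sF(y),\qquad F(y)\ge\tfrac12\min_i|y_i|,\qquad|F(y)-F(y')|\le\|y-y'\|_1/M.
$$

If $y$ and $y'$ differ in only one coordinate, then $F(y)\le e^\kappa F(y')+\mu_1\|y\|_\infty$, where $\mu_1=e^{\kappa-2L}/M$.

*Proof.* Homogeneity is immediate. At least half of the $\mu_i$ equal $1/M$, which gives the lower bound. The Lipschitz bound holds because $\mu_i\le1/M$ and because taking absolute values and sorting do not increase $\ell_1$ distance. For the last claim, use $|y|_{(i+1)}\le|y'|_{(i)}$ and $\mu_{i+1}\le e^\kappa\mu_i$ in every term of $F(y)$ except the first. ∎

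Let $\Pi(f)$ denote the law of the Poisson process on $\mathcal X$ with intensity $f^2$.

**Lemma 4.** Let $f,f',\varrho\in L^2$ be nonnegative. Suppose that $\|f-f'\|^2\le1/(640L)$ and that, pointwise,

$$
\max\{f,f'\}\le e^\kappa\min\{f,f'\}+\varrho .
$$

Then $\Pi(f)\approx_{1/4,\,\delta_1}\Pi(f')$, where $\delta_1=e^{-L}+10\|\varrho\|^2/\kappa^2$.

*Proof.* Let $B=\{\varrho>\kappa\min\{f,f'\}\}$. On $B$, both functions are at most $2\varrho/\kappa$. So each process has a point in $B$ with probability at most $4\|\varrho\|^2/\kappa^2$. Since $4(1+e^{1/4})\le10$, it suffices to show that the processes restricted to the complement of $B$ satisfy $\approx_{1/4,\,e^{-L}}$. All integrals below are over this complement.

Off $B$ we have $\max\{f,f'\}\le(e^\kappa+\kappa)\min\{f,f'\}\le e^{2\kappa}\min\{f,f'\}$. Discard the set where both functions vanish, and put $\ell=\log(f^2/f'^2)$. Then $|\ell|\le4\kappa$ and $f|\ell|\le2e^{2\kappa}|f-f'|$. Hence $\int f^2\ell^2\le5\|f-f'\|^2$.

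The log likelihood ratio of the restricted processes is $Z=\sum_x\ell(x)-\int(f^2-f'^2)$, where the sum is over the points of the process. Take $s=8L$, so that $s|\ell|\le1$. Under intensity $f^2$, the exponential formula for Poisson processes and the bound $e^y-1-y\le y^2$ for $|y|\le1$ give

$$
\log\mathbb Ee^{sZ}=\int f^2\Big[(e^{s\ell}-1-s\ell)+s(e^{-\ell}-1+\ell)\Big]\le2s^2\int f^2\ell^2\le L .
$$

Therefore $\Pr[Z>1/4]\le e^{L-s/4}=e^{-L}$. The same argument applies with $f$ and $f'$ exchanged. ∎

### A.3 Estimation and Numerical Error

Call the estimates in step 2 *good* if each is within $\zeta/m$ of its true value. Each estimate is an average of unbiased terms in $[0,1]$. By Hoeffding's inequality, the estimates are good except with probability $2k^2e^{-4L}\le e^{-L}$.

When they are good, the matrix $\tilde K-K$ of each group is diagonally dominant with diagonal $\zeta$. It is therefore the Gram matrix of some vectors $o_j\in\mathbb R^m$ with $\|o_j\|^2=\zeta$. Thus $\tilde K$ is the Gram matrix of

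$$
u_j=(v_j,o_j)\in L^2\oplus\mathbb R^m, \tag{7}
$$

and Lemma 2 applies to these vectors.

Let the *ideal algorithm* use the exact fixed points of $\Phi$. If $w\le1$ and $w'=e^sw$ with $|s|\le Le^{-4L}$, then

$$
\mathrm{KL}\big(N(w',w')\,\|\,N(w,w)\big)=\tfrac12\big(e^s-1-s+w(e^s-1)^2\big)\le2s^2 .
$$

Apply Lemma 2(a) and Pinsker's inequality to each coefficient. Given good estimates, the actual and ideal coefficient vectors are within total variation distance $kLe^{-4L}\le e^{-L}$.

### A.4 Proof of Theorem 1

Since $k'\le\varepsilon k/2$, Lemma 1 reduces the theorem to showing that steps 2–5 are $(1,\delta)$-DP. Given the coefficients, the accepted samples have law $\Pi(\sqrt{T'}F(Y))$, and they appear in uniformly random order. The output is thus a post-processing of this process.

Consider two inputs that differ in one generator, say generator $m$ of group $1$. An estimate of $K_{ij}$ involves only $g_i$ and $g_j$. We may therefore couple the two executions so that all estimates not involving the replaced generator coincide. Fix the estimates, and assume that they are good in both executions.

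Let $H^\circ$ be the law of the ideal process when group $1$ uses the weights $w^\circ$ of Lemma 2(b), still with normalization $1/m$. This law is the same for both inputs. Let $H$ be the law of the ideal process on one of the inputs. We compare $H$ with $H^\circ$.

*Decomposition.* Since $\Delta\ge0$, the coefficients of group $1$ under $H$ can be generated as

$$
c_j=\big(w_j^\circ+\sqrt{w_j^\circ}\,\xi_j\big)+\big(\Delta_j+\sqrt{\Delta_j}\,\xi'_j\big),
$$

with independent standard Gaussian vectors $\xi$ and $\xi'$. Put $E=\sum_j(\Delta_j+\sqrt{\Delta_j}\xi_j')u_j$, and write $\|x\|_\circ^2=\langle x,(A^\circ)^{-1}x\rangle$. By Lemma 2(b) and Cauchy–Schwarz,

$$
\Big\|\sum_j\Delta_ju_j\Big\|_\circ\le\sum_j\Delta_j\sqrt{t_j^\circ}\le7L\sqrt\theta,\qquad\mathbb E\Big\|\sum_j\sqrt{\Delta_j}\,\xi'_ju_j\Big\|_\circ^2\le6\theta L .
$$

By (5), except with probability $e^{-L}$ over $\xi'$,

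$$
\|E\|_\circ\le\nu:=13L\sqrt\theta=0.13/\sqrt L . \tag{8}
$$

Let $y=(A^\circ)^{-1}E$ and $b_j=\sqrt{w_j^\circ}\langle u_j,y\rangle$. Then

$$
E=\sum_j\sqrt{w_j^\circ}\,b_ju_j+\lambda y,\qquad\|b\|^2+\lambda\|y\|^2=\|E\|_\circ^2 .
$$

Let $\psi$ be the $L^2$ component of $\lambda y$ in (7). Projecting onto $L^2$ gives

$$
Y_1=\frac1m\sum_j\Big(w_j^\circ+\sqrt{w_j^\circ}\,(\xi_j+b_j)\Big)v_j+\frac\psi m .
$$

Both $b$ and $\psi$ depend only on $\xi'$. Under (8), $\|b\|\le\nu$ and $\|\psi\|^2\le\lambda\nu^2$. Let $Y'$ be obtained from $Y$ by deleting the term $\psi/m$, and let $H'$ be the law of the corresponding process.

*The coefficients hide $b$.* Fix $\xi'$ satisfying (8). Then $H'$ and $H^\circ$ are the same post-processing of $N(b,I)$ and $N(0,I)$, respectively. In either direction, the log likelihood ratio of these Gaussians exceeds $\nu^2/2+\nu\sqrt{2L}<1/4$ with probability at most $e^{-L}$. Mixing over $\xi'$ gives $H'\approx_{1/4,\,2e^{-L}}H^\circ$.

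*The sampling hides $\psi$.* Fix all Gaussian variables, with (8) holding. Let $f=\sqrt{T'}F(Y)$ and $f'=\sqrt{T'}F(Y')$. By Lemma 3,

$$
\|f-f'\|^2\le\frac{T'\|\psi\|^2}{(mM)^2}\le\frac{\nu^2}{11}\le\frac1{640L}.
$$

Lemma 3 also shows that the pointwise hypothesis of Lemma 4 holds with

$$
\varrho(x)=\sqrt{T'}\,\mu_1\big(\|Y(x)\|_2+|\psi(x)|/m\big).
$$

For every group, $\mathbb E\|Y_i\|^2\le\frac1m\sum_{j\in G_i}\mathbb Ec_j^2\le2$. Hence

$$
\mathbb E\big[\|\varrho\|^2\mathbf 1_{(8)}\big]\le2e^{2\kappa-4L}\Big(\frac{2T'}M+\frac{\nu^2}{11}\Big)\le\frac{2T}\gamma e^{-4L}.
$$

Since $10/\kappa^2=10240L^2$ and $T/\gamma\le10^{-4}e^L$, the term $10\|\varrho\|^2/\kappa^2$ in Lemma 4 contributes at most $e^{-L}$ on average. Mixing, and accounting for the failure of (8), gives $H\approx_{1/4,\,3e^{-L}}H'$.

*Conclusion.* The two ideal processes are joined through $H^\circ$ by four steps, each of the form $\approx_{1/4,\,3e^{-L}}$. They therefore satisfy $\approx_{1,\,19e^{-L}}$. By Section A.3, passing to the actual algorithm adds at most $(1+e)e^{-L}$, and removing the assumption of good estimates adds at most $2e^{-L}$. The total is less than $25e^{-L}\le\delta$. ∎

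### A.5 Proof of Theorem 2

Let $r$ attain $R_T$, and let $V$ attain $\tau_r$. Put

$$
\sigma^2=1-\|\bar v\|^2,\qquad\beta=\frac{R_T}{\theta m\sqrt\gamma}.
$$

We have $r\le R_T$ and $\tau_r\le R_T^2/T$. Together with (4), this gives

$$
\frac{r+1}\theta\le2\beta m,\qquad\frac{\tau_r}{\lambda\theta}\le\beta^2,\qquad\beta m\ge10^4L^3. \tag{9}
$$

For $C\ge512$, the hypothesis on $k$ gives $m\ge CL^3R_T/(512\alpha\gamma)$. So for any constant $c_0>0$, a large enough $C$ ensures that

$$
\beta\le c_0\,\alpha\sqrt\gamma,\qquad L/m\le c_0\,\alpha\gamma. \tag{10}
$$

We take $c_0$ small. By Section A.3, except with probability $2e^{-L}$, the estimates are good and the actual coefficients can be coupled to equal the ideal ones. We analyze the ideal coefficients. Each group $G_i$ is a uniformly random set of $m$ generators.

*Few weights are reduced.* Call $j$ *far* if $\operatorname{dist}(v_j,V)^2>\tau_r/\beta$. At most a $\beta$ fraction of the ensemble is far. Chernoff's bound also holds for sampling without replacement (Hoeffding, 1963). So $G_i$ contains at most $2\beta m$ far generators, except with probability $e^{-\beta m/3}\le e^{-3L}$.

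Apply Lemma 2(c) to the other members of $G_i$, with the subspace $V\oplus\{0\}$. By (7), (9) and $m\zeta\le\lambda$, at most

$$
\frac1\theta\Big(r+\frac{m(\tau_r/\beta+\zeta)}\lambda\Big)\le3\beta m
$$

of them have $w_j<1$. Altogether, at most $5\beta m$ weights in $G_i$ are reduced.

Let $\bar c_i=\frac1m\sum_{j\in G_i}c_j$. Its mean is at least $1-5\beta\ge3/4$, and its variance is at most $1/m$. Hence $\bar c_i\ge1/2$ except with probability $e^{-m/32}\le e^{-3L}$.

*Each group is close to a multiple of $\bar v$.* Put $d_j=v_j-\bar v$. Root densities are nonnegative, so $\|d_j\|\le\sqrt2$ and $\|d_j-d_{j'}\|\le\sqrt2$. Write $Y_i-\bar c_i\bar v=U_1+U_2-U_3$, where

$$
U_1=\frac1m\sum_{j\in G_i}d_j,\qquad U_2=\frac1m\sum_{j\in G_i}\sqrt{w_j}\,\xi_jd_j,\qquad U_3=\frac1m\sum_{j\in G_i}(1-w_j)d_j .
$$

We have $\mathbb E\|U_1\|^2\le\sigma^2/m$. To obtain concentration, reveal the members of $G_i$ one at a time. For any two values of the next member, the remaining draws can be coupled so that the final sets differ in at most one element. Each increment of the Doob martingale of $\|U_1\|$ therefore lies in an interval of length $\sqrt2/m$. By the Azuma–Hoeffding inequality, $\|U_1\|\le(1+\sqrt{3L})/\sqrt m$ except with probability $e^{-3L}$.

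By (5), $\|U_2\|\le(1+\sqrt{6L})\sqrt{2/m}$ except with probability $e^{-3L}$. When at most $5\beta m$ weights are reduced, $\|U_3\|\le8\beta$.

Let $\mathcal E_0$ be the event that all of the above bounds hold in all groups, that the estimates are good, and that the coupling succeeds. On $\mathcal E_0$, by (10),

$$
\Xi:=\frac1M\sum_i\|Y_i-\bar c_i\bar v\|\le8\beta+8\sqrt{L/m}\le\frac{\sqrt{\alpha\gamma}}{16}.
$$

*The output density.* By Lemma 3, on $\mathcal E_0$ we have $F(\bar c)\ge1/4$ and $\|F(Y)-F(\bar c)\bar v\|\le\Xi$. In particular, $\|F(Y)\|\ge\sqrt\gamma/8$. Define $q=F(Y)^2/\|F(Y)\|^2$. By (1),

$$
h^2(q,\hat g)\le\frac{64\,\Xi^2}{\|\bar v\|^2}\le\frac\alpha4 . \tag{11}
$$

The number of accepted samples is Poisson with mean $T'\|F(Y)\|^2\ge8LT$. It is therefore at least $T$, except with probability $e^{-L}$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_0$. Then

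$$
\Pr[\mathcal E^c]\le3e^{-L}+4Me^{-3L}\le\delta .
$$

Given all randomness before step 4 and the number of accepted samples, those samples are independent with density $q$.

*The bound in expectation.* If $\sigma^2\ge1/2$, the bound follows from (11). Otherwise $\|\bar v\|^2>1/2$, and (11) gives $h^2(q,\hat g)\le128\,\Xi^2$.

Both $\mathbb E[\|U_1\|^2\mathbf 1_{\mathcal E}]$ and $\mathbb E[\|U_2\|^2\mathbf 1_{\mathcal E}]$ are at most $\sigma^2/m$. On $\mathcal E$, Cauchy–Schwarz gives $\|U_3\|^2\le5\beta\cdot\frac1m\sum_{j\in G_i}\|d_j\|^2$, and the right side has expectation $5\beta\sigma^2$. By (10),

$$
\mathbb E\big[h^2(q,\hat g)\mathbf 1_{\mathcal E}\big]\le384\,(2/m+5\beta)\,\sigma^2\le\alpha\sigma^2 .\qquad∎
$$

### A.6 Proof of Theorem 3

Let $\Omega$ be a fixed probability space of random coins, and write $W_j(x,\omega_j)$ for the estimate obtained when encoder $j$ uses the coins $\omega_j$. On $\mathcal X\times\Omega^k$, define

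$$
\tilde g_j(x,\omega_1,\dots,\omega_k)=W_j(x,\omega_j).
$$

Since $\mathbb E_{\omega_j}W_j(x,\omega_j)=g_j(x)$, this is a probability density. It depends only on generator $j$ and its encoder.

Under $\tilde g_j$, the coins of the other encoders are fresh, and $(x,z_1,\dots,z_N)$ has density

$$
W_j\prod_lQ_j(z_l\mid x)=\frac1N\sum_lP_j(x,z_l)\prod_{l'\ne l}Q_j(z_{l'}\mid x).
$$

That is, one latent variable is generated jointly with $x$, and the others come from the encoder. Because $W_j$ is symmetric in the $z_l$, we may take the distinguished one to be $z_1$.

The modified algorithm is therefore exactly Algorithm 1 on $\tilde g_1,\dots,\tilde g_k$, followed by projection onto $\mathcal X$. Privacy follows from Theorem 1.

For accuracy, regard $v_j$ and $\hat g$ as functions on the extended space, and let $\overline{\mathrm{err}}=\frac1k\sum_j\mathrm{err}_j$. Then $\|\sqrt{\tilde g_j}-v_j\|^2=\mathrm{err}_j$. By the triangle inequality, passing to the extended ensemble increases each $\sqrt{\tau_r}$ by at most $\sqrt{\overline{\mathrm{err}}}$, and moves $\bar v$ by at most the same amount.

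So the extended ensemble has release rank at most $R_T+1\le2R_T$ and overlap at least $\gamma/4$. By (1), its pooled density is within Hellinger distance $2\sqrt{\overline{\mathrm{err}}/\gamma}\le\sqrt\alpha$ of $\hat g$. Theorem 2 now gives samples from a density within $2\sqrt\alpha$ of $\hat g$, and projection does not increase Hellinger distance. ∎

### A.7 Proof of Theorem 4

For the first part, apply Theorems 1 and 2 with $\alpha=10^{-3}$ and $\gamma=1/2$. Coupling each output optimally with a sample from $\hat g$ makes the expected fraction of differing positions at most $\sqrt\alpha+\delta<1/20$.

For the second part, put

$$
b=\lfloor1/\varepsilon\rfloor,\qquad J=\lceil k/b\rceil\le2\varepsilon k+1,\qquad d=\lfloor T\bar\tau_J/1600\rfloor .
$$

We will show that $\sqrt d\le22J$. This suffices, since then

$$
\bar R_T\le J+\sqrt{T\bar\tau_J}\le J+40\sqrt{d+1}\le921J\le921(2\varepsilon k+1).
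$$

We may assume that $d\ge1$.

*The hard ensembles.* Build a binary matrix with $J$ rows and three kinds of columns:

- $T$ padding columns of ones;
- $T$ padding columns of zeros;
- $d$ code columns. For code column $l$, draw $\vartheta_l$ uniformly from $[0,\pi/2]$, put $a_l=\sin^2\vartheta_l$, and draw the entries $z_{jl}$ independently from $\mathrm{Bernoulli}(a_l)$.

Assign the columns to $2T+d$ fixed points of $\mathcal X$ by a uniformly random bijection. Let $x_l$ be the point of code column $l$. Each row defines the uniform distribution on the points where it has a one. Divide the $k$ positions of the ensemble into $J$ blocks of size at most $\min\{b,k\}$, and fill block $j$ with the distribution of row $j$.

Let $p$ be uniform on the points of the $T$ padding columns of ones. Every generator $g$ satisfies

$$
h^2(g,p)\le2-2\sqrt{T/(T+d)}\le d/T .
$$

Hence $\tau_r\le d/T\le\bar\tau_r$ for $r<J$, while $\tau_r=0$ for $r\ge J$. By (2), the overlap is at least $1/2$ and $h(\hat g,p)\le1/20$. So every ensemble in the construction belongs to $\mathcal C_k(\bar\tau)$.

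*Faithfulness forces correlation.* Let $Z$ be the set of distinct output points, taken to be empty for $\bot$. The output can be coupled with $T$ independent samples from $p$ so that at most $T/10$ positions differ in expectation. Those samples contain at least $(1-1/e)T$ distinct points in expectation.

On every input, therefore, $Z$ contains in expectation at least $0.53T$ points whose column is all ones, and at most $0.1T$ points whose column is all zeros.

Let $f_l(z)$ be the probability that $x_l\in Z$, given that code column $l$ equals $z$. It does not depend on $\vartheta_l$. Given the input and the value of column $l$, the point $x_l$ is uniform among the points with that column, independently of $Z$. There are at most $T+d$ columns of ones and at least $T$ columns of zeros. Hence

$$
f_l(\mathbf 1)\ge0.5,\qquad f_l(\mathbf 0)\le0.1 .
$$

Define the scores

$$
s_{jl}=\frac{z_{jl}-a_l}{\sqrt{a_l(1-a_l)}},\qquad S_j=\sum_{l=1}^d\mathbf 1[x_l\in Z]\,s_{jl}.
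$$

Differentiating the Bernoulli likelihood gives

$$
\frac{d}{d\vartheta_l}\mathbb E[f_l\mid\vartheta_l]=2\,\mathbb E\Big[f_l\sum_js_{jl}\ \Big|\ \vartheta_l\Big].
$$

Averaging over $\vartheta_l$ and summing over $l$, we obtain

$$
\sum_{j=1}^J\mathbb ES_j=\sum_{l=1}^d\frac{f_l(\mathbf 1)-f_l(\mathbf 0)}\pi\ge\frac d8 . \tag{12}
$$

*Privacy limits correlation.* By group privacy, the mechanism is $(1,\delta')$-DP with respect to changing a row, where $\delta'=e\min\{b,k\}\delta$. Since $J\min\{b,k\}\le2k$, we have $J\delta'\le2ek\delta\le1/16$.

Resample row $j$, keeping the biases and the bijection. Let $Z'$ be the resulting output set, and let $S'_j=\sum_l\mathbf 1[x_l\in Z']s_{jl}$, with the original scores. Given the biases, the bijection and $Z'$, the scores $s_{j1},\dots,s_{jd}$ are independent with mean zero and variance one. So $\mathbb E(S'_j)_+\le\sqrt d/2$.

Now fix both matrices, the biases and the bijection. Then $(S_j)_+$ is a function of the output with values in $[0,\sum_l|s_{jl}|]$. Integrating the privacy inequality over its level sets and taking expectations gives

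$$
\mathbb ES_j\le e\,\mathbb E(S'_j)_++\delta'\,\mathbb E\sum_l|s_{jl}|\le\frac{e\sqrt d}2+\delta'd .
$$

Summing over $j$ and comparing with (12) yields $d/8\le eJ\sqrt d/2+d/16$. Hence $\sqrt d\le8eJ\le22J$. ∎
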